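\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Why Is the Split Radius a Two-Variable SDP?\\
A Direct Proof for Structured Transports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster that is well served by one representative may need several after its members move. When the motion is confined to a subspace, the size of the smallest transport that causes this is called the split radius. Bayati, Salapaka, and Talebi proved that its square is the value of a semidefinite program (SDP) in two scalar variables. Their proof passes through a matrix moment problem, a nonconvex minimization over directions, and the S-lemma. We give a short, self-contained proof that invokes none of these. Correlating a transport plan with one scalar random variable produces a vector, and evaluating the SDP constraint on that vector bounds the cost of the plan from below. Conversely, a vector in the kernel of the optimal constraint matrix defines a plan that meets the bound. The tools are the Cauchy--Schwarz inequality, compactness, and the intermediate value theorem. The argument covers every stable distribution with finite second moments, including those with singular covariance, and constructs an optimal plan along the way.
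\end{abstract}

\section{Introduction}
\label{sec:introduction}

A clustering replaces each group of points by a representative, and this is adequate only while the group stays concentrated. Deterministic annealing (DA) makes the requirement quantitative. At temperature \(T\), a single representative is stable exactly when the variance of the group is below \(T/2\) in every direction \citep{rose1998}. If the points later move, the variance in some direction may reach \(T/2\), which is the threshold for splitting the cluster.

\citet{bayati2026} study how far the points must move for this to happen when all displacements lie in a given subspace \(\U\). They call the least root-mean-square displacement the \emph{split radius}. Computing it is a nonconvex problem over an infinite-dimensional set of transport plans, and the direction in which the cluster splits need not belong to \(\U\). Their main theorem (Theorem~6 there, Theorem~\ref{thm:split} here) nevertheless identifies the squared radius with the value of an SDP in two scalar variables.

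Their proof reaches the SDP by a chain of reformulations. Plans are replaced by pairs of moment matrices, which are realized by means of a generalized Schur complement. The moment problem is solved for each fixed direction. The minimization over directions is then rewritten as an implication between quadratic inequalities, the S-lemma is applied, and its multiplier is inverted to make the constraint affine. A further argument recovers an optimal plan. This leads to our question: \emph{Can one pass directly between transport plans and the final matrix inequality?}

One can. The matrix acts on pairs of vectors \((u,w)\), and we read these as the covariances of a single scalar random variable with the standardized nominal point and with its displacement. The proof then has two halves:
\begin{enumerate}
\item \textbf{From a plan to a vector.}
Every structured plan yields such a pair. If the plan reaches the split threshold, the SDP constraint evaluated on this pair says that the plan costs at least the SDP objective.

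\item \textbf{From a vector to a plan.}
At an optimum of the SDP, the constraint matrix has a null vector that lies exactly on the threshold. This vector defines a plan, with all displacements along one line, whose cost equals the optimal value. Exactness and attainment are thus proved together.
\end{enumerate}
No intermediate optimization problem is introduced. We also include a proof of Rose's criterion, so nothing is taken on citation.

\paragraph{Related work.}
The problem, the theorem, and the only earlier proof known to us are due to \citet{bayati2026}. Several of our ingredients appear in their paper. The quadratic forms in \eqref{eq:identity} below are the ones to which they apply the S-lemma. Their optimal displacements also lie along one line, and after proving the theorem they locate a split direction using the kernel of the optimal matrix. Our contribution is to interpret \((u,w)\) as covariances, which removes the need for their moment reduction and directional formula (their Proposition~3 and Lemma~5), and to find the kernel vector first and deduce the theorem from it. We do not revisit their separate results on merges and on whole clusterings.

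To find the kernel vector, we perturb an optimal multiplier in both directions and interpolate between the resulting null vectors. This device is classical, and we claim no novelty for it. Arguments of this kind belong to the theory of pairs of quadratic forms \citep{finsler1937,hestenes1940,yuan1990}, which includes the S-lemma \citep{polik2007}, and to the analysis of the structured singular value \citep{doyle1982}. The instance needed here takes one paragraph and is proved in full.

Petersen's lemma gives similar one-multiplier matrix inequalities for norm-bounded perturbations of a matrix \citep{petersen1987,khlebnikov2008}. In distributionally robust principal component analysis, \citet{wang2025} compute the worst case over an unrestricted Wasserstein ball for a fixed projection. We use neither result.

\paragraph{Notation.}
We write \(\|\cdot\|\) for the Euclidean norm, \(\preceq\) for the semidefinite order, \(\lmax\) for the largest eigenvalue, and \(A^\dagger\) for the pseudoinverse of \(A\). A distribution \(q\) in \(\mathcal P_2(\R^d)\), the class with finite second moments, has mean \(\mu(q)\) and covariance \(C(q)\). The covariance of a random vector \(V\) is also written \(C(V)\). A pair \((u,w)\) is identified with the stacked column vector.

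\section{Background and Problem Formulation}
\label{sec:background}

The definitions in this section are those of \citet{bayati2026}.

\paragraph{Free energy and stability.}
Fix \(T>0\) and \(k\ge2\). For \(q\in\mathcal P_2(\R^d)\), the DA free energy of representatives \(Y=(y_1,\ldots,y_k)\) is
\[
\mathsf F_T(Y;q):=-T\int\log\Bigl(\sum_{j=1}^k e^{-\|x-y_j\|^2/T}\Bigr)\,q(dx).
\]
Let \(H(q)\) be its Hessian with respect to \(Y\) at \(Y_\mu:=(\mu(q),\ldots,\mu(q))\).

\begin{definition}[Stability]
The distribution \(q\) is \emph{stable} at temperature \(T\) if \(H(q)\succ0\). It is \emph{critical} if \(H(q)\) is positive semidefinite and singular.
\end{definition}

\paragraph{The Split Problem.}
Let \(\U\subseteq\R^d\) be a subspace of dimension \(\ell\ge1\), and let the columns of \(B\in\R^{d\times\ell}\) be an orthonormal basis of \(\U\). A \emph{\(\U\)-structured plan} from \(q_0\) to \(q\) is the law of a pair \((X,Z)\) with \(X\sim q_0\), \(Z\sim q\), and \(Z-X\in\U\) almost surely. Its cost is \(\E\|Z-X\|^2\). The infimum of these costs is denoted by \(W_{2,\U}^2(q_0,q)\), and is \(+\infty\) if there is no such plan. The \emph{split radius} of \(q_0\in\mathcal P_2(\R^d)\) is
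\begin{equation}
\label{eq:radius}
\rho_{\mathrm s,\U}(q_0;T):=\inf\bigl\{W_{2,\U}(q_0,q):q\in\mathcal P_2(\R^d),\ H(q)\not\succ0\bigr\}.
\end{equation}
Throughout, we abbreviate
\[
\mu_0:=\mu(q_0),\qquad C_0:=C(q_0),\qquad A:=C_0^{1/2},\qquad r:=\sqrt{T/2}.
\]

\section{Main Results: The Split SDP and an Attaining Plan}
\label{sec:main}

We begin with two standard descriptions of the largest eigenvalue of a covariance matrix. The first relates it to stability. Appendix~\ref{app:proofs} contains the proofs of the statements in this section.

\begin{lemma}[\citealp{rose1998}]
\label{lem:rose}
A distribution \(q\in\mathcal P_2(\R^d)\) is stable if and only if \(\lmax(C(q))<r^2\), and critical if and only if \(\lmax(C(q))=r^2\).
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

Structured plans are exactly the laws of pairs \((X,X+B\Delta)\), with \(X\sim q_0\) and \(\Delta\) a square-integrable random vector in \(\R^\ell\). Such a plan costs \(\E\|\Delta\|^2\). By Lemma~\ref{lem:rose}, the definition \eqref{eq:radius} therefore reads
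\begin{equation}
\label{eq:problem}
\rho_{\mathrm s,\U}^2(q_0;T)
=\inf\bigl\{\E\|\Delta\|^2:\ X\sim q_0,\ Z=X+B\Delta,\ \lmax(C(Z))\ge r^2\bigr\}.
\end{equation}

The second description is a form of the Cauchy--Schwarz inequality. Call a scalar random variable \(\xi\) a \emph{probe} if \(\E\xi=0\) and \(\E\xi^2\le1\).

\begin{lemma}
\label{lem:probe}
Let \(V\) be a square-integrable random vector. Every probe \(\xi\) on the same probability space satisfies
\(\|\E[\xi V]\|^2\le\lmax(C(V))\), and some probe gives equality.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

\paragraph{The SDP.}
For real \(\eta\) and \(\tau\), let
\[
M(\eta,\tau):=
\begin{pmatrix}
\tau\bigl(\tfrac T2I_d-C_0\bigr)-\eta I_d & -\tau C_0^{1/2}B\\
-\tau B^\top C_0^{1/2} & (1-\tau)I_\ell
\end{pmatrix}.
\]
Expanding with \(B^\top B=I_\ell\) shows that, for \(\zeta=(u,w)\in\R^d\times\R^\ell\),
\begin{equation}
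\label{eq:identity}
\zeta^\top M(\eta,\tau)\zeta=\|w\|^2-\eta\|u\|^2-\tau g(\zeta),
\qquad
g(\zeta):=\|Au+Bw\|^2-r^2\|u\|^2.
\end{equation}

To see how this form relates to transport, standardize the nominal point as
\begin{equation}
\label{eq:standardize}
X=\mu_0+A\Xi,\qquad \E\,\Xi=0,\qquad C(\Xi)=I_d.
\end{equation}
This is possible even if \(C_0\) is singular. Indeed, \(X-\mu_0\) lies in the range of \(A\) almost surely, so we may take \(\Xi:=A^\dagger(X-\mu_0)+N\), where \(N\) is an independent standard Gaussian vector in \(\ker A\), adjoined to the probability space if necessary. For \(Z=X+B\Delta\) and any probe \(\xi\), we then have
\begin{equation}
\label{eq:dictionary}
\E[\xi Z]=Au+Bw,\qquad\text{where}\quad u:=\E[\xi\,\Xi],\quad w:=\E[\xi\Delta].
\end{equation}
Thus in \eqref{eq:identity} the term \(\|w\|^2\) accounts for the cost, while \(g\) compares the shifted variance with the threshold.

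\begin{theorem}[\citealp{bayati2026}]
\label{thm:split}
If \(q_0\in\mathcal P_2(\R^d)\) is stable at temperature \(T>0\), then
\begin{equation}
\label{eq:sdp}
\rho_{\mathrm s,\U}^2(q_0;T)=\max\bigl\{\eta:\ \eta\ge0,\ \tau\ge0,\ M(\eta,\tau)\succeq0\bigr\}.
\end{equation}
In particular, this SDP is feasible and has a maximizer.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:split}.
\end{proof}

\paragraph{The Attaining Plan.}
The proof exhibits an optimal plan. We record its properties, which include the recovery of a split direction.

\begin{proposition}
\label{prop:plan}
Let \(q_0\) be stable and let \((\eta^\star,\tau^\star)\) solve \eqref{eq:sdp}. There is a pair \((u,w)\in\ker M(\eta^\star,\tau^\star)\) with \(\|u\|=1\) and \(\|Au+Bw\|=r\), and for any such pair
\[
Z:=X+(u^\top\Xi)\,Bw
\]
attains the infimum in \eqref{eq:problem}. The law of \(Z\) is critical, with variance \(T/2\) along the unit vector \(v^\star:=(Au+Bw)/r\). Unless \(q_0\) is a point mass, this plan is induced by the affine map \(x\mapsto x+Bwu^\top A^\dagger(x-\mu_0)\).
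\end{proposition}
\begin{proof}
See Appendix~\ref{app:plan}.
\end{proof}

\section{Examples}
\label{sec:examples}

\paragraph{A dilation.}
Let \(d=\ell=1\), \(B=1\), and \(C_0=\sigma^2\) with \(0<\sigma<r\). The optimum is \(\eta^\star=(r-\sigma)^2\), \(\tau^\star=1-\sigma/r\), where the form \eqref{eq:identity} equals \((\sigma/r)\bigl(w-(r-\sigma)u\bigr)^2\). The kernel is spanned by \((1,r-\sigma)\), and the plan dilates the cluster about its mean by the factor \(r/\sigma\).

\paragraph{A shear.}
Let \(d=2\), \(B=e_1\), \(\mu_0=0\), and \(C_0=\operatorname{diag}(0,\sigma^2)\) with \(0<\sigma<r\). Put \(s:=\sqrt{r^2-\sigma^2}\). Then
\[
M(\eta,\tau)=\operatorname{diag}\bigl(\tau r^2-\eta,\ \tau s^2-\eta,\ 1-\tau\bigr),
\]
so \((\eta^\star,\tau^\star)=(s^2,1)\). The kernel is the plane of pairs \((ae_2,w)\), on which \(g=w^2-s^2a^2\) takes both signs. An arbitrary null vector therefore does not suffice, which explains the interpolation in the proof. The zero \((e_2,s)\) of \(g\) gives the shear \(x\mapsto(x_1+sx_2/\sigma,\,x_2)\). Its split direction \(v^\star=(s,\sigma)/r\) lies in neither \(\U\) nor \(\U^\perp\).

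\section{Conclusion and discussion}

We proved the split-radius theorem of \citet{bayati2026} by comparing transport plans directly with the SDP. A probe turns each plan into a test vector for the matrix inequality, and a suitable null vector at the optimum turns back into a plan.

One probe suffices because a split requires large variance in only one direction. A merge requires small variance in all directions at once, so the same reduction does not apply to it. The matrix moments of \citet{bayati2026} remain the natural variables for that problem.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proofs of Lemmas~\ref{lem:rose} and~\ref{lem:probe}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:rose}]
This is the usual second-variation computation. For \(\phi=(\phi_1,\ldots,\phi_k)\),
\[
\mathsf F_T(Y_\mu+\varepsilon\phi;q)
=\operatorname{tr}C(q)-T\int\log\sum_j e^{a_j(\varepsilon)}\,q(dx),
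\qquad
a_j(\varepsilon):=\frac{2\varepsilon\phi_j^\top(x-\mu(q))-\varepsilon^2\|\phi_j\|^2}{T}.
\]
The first two \(Y\)-derivatives of the free-energy integrand are \(O(1+\|x\|^2)\), locally uniformly in \(Y\), so we may differentiate under the integral. At \(\varepsilon=0\), the second derivative of \(\log\sum_je^{a_j}\) is the mean of the \(a_j''\) plus the variance of the \(a_j'\), for uniform \(j\). With \(\bar\phi:=\frac1k\sum_j\phi_j\) and \(\psi_j:=\phi_j-\bar\phi\), this gives
\[
\phi^\top H(q)\phi
=\frac2k\sum_j\|\phi_j\|^2-\frac4{kT}\sum_j\psi_j^\top C(q)\psi_j
=2\|\bar\phi\|^2+\frac4{kT}\sum_j\psi_j^\top\bigl(r^2I_d-C(q)\bigr)\psi_j.
\]
Hence \(H(q)\) is positive definite, or semidefinite, whenever \(r^2I_d-C(q)\) is. Taking \(\phi=(v,-v,0,\ldots,0)\) gives both converses.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
For a unit vector \(v\), Cauchy--Schwarz gives
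\[
v^\top\E[\xi V]=\E\bigl[\xi\,v^\top(V-\E V)\bigr]\le\sqrt{v^\top C(V)v}.
\]
Equality holds when \(\xi\) is \(v^\top(V-\E V)\) scaled to unit variance, or \(\xi=0\) if that variable vanishes. Now maximize over \(v\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:split}}
\label{app:split}

\begin{proof}
The feasible set of \eqref{eq:sdp} is closed and contains \((0,0)\). On it, the diagonal blocks of \(M\) force \(\tau\le1\) and \(\eta\le\tau r^2\). Hence a maximizer \((\eta^\star,\tau^\star)\) exists. Write \(M^\star:=M(\eta^\star,\tau^\star)\).

\medskip\noindent
\textbf{From a plan to a vector.}
Let \(Z=X+B\Delta\) describe any structured plan from \(q_0\). By Lemma~\ref{lem:probe}, we can choose a probe \(\xi\) for which the pair \((u,w)\) in \eqref{eq:dictionary} satisfies \(\|Au+Bw\|^2=\lmax(C(Z))\). The same lemma, applied to \(\Xi\) and \(\Delta\), gives \(\|u\|^2\le1\) and \(\|w\|^2\le\lmax(C(\Delta))\le\E\|\Delta\|^2\). Since \(M^\star\succeq0\) and \(\tau^\star r^2-\eta^\star\ge0\), identity \eqref{eq:identity} yields
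\begin{equation}
\label{eq:lower}
\begin{aligned}
0&\le\|w\|^2+(\tau^\star r^2-\eta^\star)\|u\|^2-\tau^\star\|Au+Bw\|^2\\
&\le\E\|\Delta\|^2-\eta^\star-\tau^\star\bigl(\lmax(C(Z))-r^2\bigr).
\end{aligned}
\end{equation}
So every plan that is feasible in \eqref{eq:problem} costs at least \(\eta^\star\).

\medskip\noindent
\textbf{A null vector on the threshold.}
There is no real \(t\) with \(M(\eta^\star,t)\succ0\). Otherwise the upper-left block would force \(t>0\), because \(C_0\prec r^2I_d\), and a slightly larger \(\eta\) would be feasible. Taking \(t=\tau^\star+\varepsilon\) in \eqref{eq:identity}, we find for every \(\varepsilon\ne0\) a unit vector \(\zeta_\varepsilon\) with
\[
0\le\zeta_\varepsilon^\top M^\star\zeta_\varepsilon\le\varepsilon\,g(\zeta_\varepsilon).
\]
Let \(\zeta_+\) and \(\zeta_-\) be limit points of \(\zeta_\varepsilon\) as \(\varepsilon\downarrow0\) and \(\varepsilon\uparrow0\), respectively. Then \(g(\zeta_+)\ge0\ge g(\zeta_-)\). Also \(\zeta_\pm^\top M^\star\zeta_\pm=0\), so both vectors lie in \(\ker M^\star\). If \(g\) vanishes at neither, then they are not collinear, since \(g\) is a quadratic form with opposite signs on them. The segment joining them then avoids the origin and contains a zero of \(g\). In either case, there is a nonzero \(\zeta=(u,w)\in\ker M^\star\) with \(g(\zeta)=0\).

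\medskip\noindent
\textbf{From the vector to a plan.}
For this vector, \eqref{eq:identity} reads \(\|w\|^2=\eta^\star\|u\|^2\). Thus \(u\ne0\), and after scaling,
\begin{equation}
\label{eq:null}
\|u\|=1,\qquad\|w\|^2=\eta^\star,\qquad\|Au+Bw\|=r.
\end{equation}
Take \(X\sim q_0\) as in \eqref{eq:standardize}, and set \(\xi:=u^\top\Xi\), \(\Delta:=\xi w\), and \(Z:=X+B\Delta\). Then \(\xi\) is a probe of unit variance, so the plan costs \(\|w\|^2=\eta^\star\). Moreover, \(\E[\xi Z]=Au+Bw\) has norm \(r\), so \(\lmax(C(Z))\ge r^2\) by Lemma~\ref{lem:probe}. The plan is therefore feasible in \eqref{eq:problem}, and \(\rho_{\mathrm s,\U}^2(q_0;T)=\eta^\star\).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:plan}}
\label{app:plan}

\begin{proof}
The preceding proof shows that such a pair exists, that any such pair satisfies \eqref{eq:null}, and that its plan is optimal. Stability gives \(\|Au\|<r\), so \(w\ne0\) and \(\tau^\star r^2\ge\eta^\star>0\). Applying \eqref{eq:lower} to this plan now gives \(\lmax(C(Z))\le r^2\). On the other hand, with \(\xi=u^\top\Xi\),
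\[
r=(v^\star)^\top\E[\xi Z]\le\sqrt{(v^\star)^\top C(Z)v^\star}.
\]
Hence the law of \(Z\) is critical, with variance \(r^2\) along \(v^\star\).

If \(q_0\) is not a point mass, the upper-left block of \(M^\star\) gives \(\tau^\star r^2-\eta^\star\ge\tau^\star\lmax(C_0)>0\). The first block row of \(M^\star\zeta=0\) is
\[
(\tau^\star r^2-\eta^\star)\,u=\tau^\star A(Au+Bw),
\]
so \(u\) lies in the range of \(A\). Therefore \(u^\top N=0\) and \(u^\top\Xi=u^\top A^\dagger(X-\mu_0)\), which gives the stated affine map.
\end{proof}

\end{document}
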